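\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Rank}{rank}

\title{A Short Proof of the Generic Linearizability of\\ $(x,u)$-Flat Two-Input Discrete-Time Systems\\ by Prolongations and Prelongations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schrotshamer, Kolar and Sch\"oberl showed that a two-input discrete-time system with an $(x,u)$-flat output becomes static feedback linearizable after adding one chain of backward-shifts and one chain of forward-shifts, whose total length is the difference of the flat output. We give a short proof based on splitting a variation of a trajectory into its past and its future. It covers the forward-flat, backward-flat and general cases at once, and only one component of the flat output has to be a function of $(x,u)$. The result holds at generic points, for analytic data and for smooth data under a genericity assumption that is implicit in the original proof. An example shows that it can fail at an equilibrium.
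\end{abstract}

\section{INTRODUCTION}

Flatness goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}. It means that the trajectories of a control system are freely parameterized by those of a flat output. In discrete time one may admit forward-shifts only, which gives the forward-flat systems characterized in \cite{KDS}, or shifts in both directions, as in \cite{DKS}. We work with the second, wider notion.

Every flat system admits a linearizing dynamic feedback \cite{DKS}, and for the design of flatness tests it matters how simple this feedback can be. For continuous-time systems with two inputs and a flat output $y=\varphi(x,u)$, it suffices to prolong one transformed input \cite{GKS}. The discrete-time counterpart is the main result of Schrotshamer, Kolar and Sch\"oberl \cite[Sec.~IV-C]{SKS}: it suffices to store forward-shifts of one transformed input (prolongations) and backward-shifts of one function of $(x,u)$ (prelongations). The number of added states is exactly the difference $d$ of the flat output, which is recalled in Section~\ref{sec:flat}.

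The extension is easy to write down. The difficulty is to show that it has the right dimension. In \cite{SKS}, the shifts of both components of the flat output are brought into a normal form, first in the forward-flat case, then in the backward-flat case, and then in general. Two identities between the shift orders of the components are derived, and the functions of the state that can be formed from the shifts are counted. The later paper \cite{SKSmulti} extends the normal form and the count to any number of inputs, separately for forward-flat and for backward-flat systems. In continuous time, Theorem~5 of \cite{HGS} has a short proof without a normal form, but there the dimension count is a hypothesis.

Here we obtain the count from a single lemma: the columns of the Jacobian of the state parameterization that belong to the second component of the flat output are linearly independent. Its proof uses only the chain rule. No normal form or relative degree of the second component is needed, and there are no identities between shift orders and no separate cases. In fact, the second component may depend on shifts of the system variables as well.\footnote{For continuous-time results with such components, see \cite[Thm.~5]{HGS} and \cite[Sec.~6.4]{Struct}.} The result is valid at generic points under assumption (G) below, which is automatic for analytic data. The proof in \cite{SKS} needs both restrictions too, as Example~\ref{ex:singular} and Remark~\ref{rem:smooth} show.

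The extension itself is the one of \cite{SKS}, and the passage from the count to the linearization is as in \cite{GKS,SKS,HGS}. The lemma combines three known ideas. Fixing all but one component of a flat output is the method of Rathinam and Sluis \cite{RS}. That an extreme shift cannot cancel is used in \cite[Thm.~1]{DKS} and in \cite{GKS,SKS}. That the state separates past and future is the state property of Willems \cite{Willems}.

Section~\ref{sec:flat} fixes the setting and Section~\ref{sec:jac} contains the lemma. Section~\ref{sec:lin} proves the theorem and discusses its special cases and singular points.

\paragraph*{Notation}
The shift operator is $\delta$. For $k\in\mathbb{Z}$ we write $y_{[k]}=\delta^k y$, and $y_{[i,k]}=(y_{[i]},\dots,y_{[k]})$, which is empty if $i>k$. Multi-indices act componentwise, and $\#R$ is the sum of the entries of $R$. Superscripts denote components. The derivative of a function $\phi$ along a tangent vector $\xi$ is $\xi(\phi)$.

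\section{FLAT DISCRETE-TIME SYSTEMS}\label{sec:flat}

We study, near an equilibrium, a smooth system
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad \dim(u)=2,
\end{equation}
with $\Rank(\partial_{(x,u)}f)=n$. Choose two functions $\zeta=g(x,u)$ such that $(f,g)$ has a smooth local inverse $\psi$. The trajectories of \eqref{eq:sys} are then described by the independent coordinates
\begin{equation}\label{eq:coord}
(\dots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\dots).
\end{equation}
Put $w=(x,u)$. Iterating $w_{[-1]}=\psi(x,\zeta_{[-1]})$ and $x_{[1]}=f(w)$ shows that
\begin{equation}\label{eq:pastfuture}
w_{[k]}\text{ is a function of }
\begin{cases}
(\zeta_{[k,-1]},x)&\text{if }k<0,\\
(x,u_{[0,k]})&\text{if }k\ge0.
\end{cases}
\end{equation}

\begin{defn}[\cite{DKS,SKS}]
A pair of smooth functions $y=\varphi(\zeta_{[-Q_1,-1]},x,u_{[0,Q_2]})$ is a \emph{flat output} of \eqref{eq:sys} if, near the equilibrium,
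\begin{equation}\label{eq:param}
w=F(y_{[-R_1,R_2]})
\end{equation}
for a smooth map $F=(F_x,F_u)$ and multi-indices $R_i=(r_{i,1},r_{i,2})$. It is an \emph{$(x,u)$-flat output} if $y=\varphi(x,u)$. It is \emph{forward-flat} if $Q_1=0$ and $R_1=0$, and \emph{backward-flat} if $Q_2=0$ and $R_2=0$.
\end{defn}

We use the standard fact that the shifts of a flat output have linearly independent differentials \cite[Sec.~II-B]{DKS}.\footnote{For completeness: a linear relation between these differentials at the equilibrium remains valid after every shift. The span of $\mathrm{d}y_{[-N,N]}$ there would then have dimension at most $2N+O(1)$. But by \eqref{eq:param} it contains the differentials of $4N-O(1)$ of the coordinates \eqref{eq:coord}.} Thus the $y^j_{[k]}$ form a second system of coordinates, related to \eqref{eq:coord} by the shifts of $\varphi$ and $F$, and $F$ is unique. Each argument below involves only finitely many shifts.

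The orders in \eqref{eq:param} are taken to be minimal. That is, $y^j_{[-r_{1,j}]}$ and $y^j_{[r_{2,j}]}$ are the lowest and the highest shift of $y^j$ on which $F$ depends.\footnote{If $y^j=\varphi^j(x,u)$, then $y^j=\varphi^j(F)$ shows that $y^j$ itself occurs in $F$. So $r_{1,j},r_{2,j}\ge0$, and these are the orders used in \cite{SKS}. For a more general component one of the two may be negative, which does no harm.} With $R=R_1+R_2$, the \emph{difference} of the flat output is $d=\#R-n$. Since $\delta F_x=f(F)$, the map $F_x$ depends only on $y_{[-R_1,R_2-1]}$.

We make explicit the usual convention on explicit dependence:
\begin{itemize}
\item[(G)] If $F$ or a shift of $y^1$ depends on a variable, then the corresponding partial derivative is nonzero on an open dense set.
\end{itemize}
This is automatic if all the functions involved are analytic. We apply it to four derivatives only, those in \eqref{eq:extreme} and \eqref{eq:regular}. A point is \emph{generic} if these derivatives, and the finitely many shifts of them that occur below, are nonzero there. By (G), generic points form an open dense set.

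\section{THE JACOBIAN OF THE STATE PARAMETERIZATION}\label{sec:jac}

Let $l=-r_{1,2}$ and $h=r_{2,2}$ be the lowest and the highest order with which $y^2$ enters \eqref{eq:param}. At generic points we have
\begin{equation}\label{eq:extreme}
\partial_{y^2_{[l]}}F\neq0,\qquad \partial_{y^2_{[h]}}F\neq0.
\end{equation}

\begin{lem}\label{lem:columns}
Let $y$ be a flat output of \eqref{eq:sys} with $y^1=\varphi^1(x,u)$. At generic points, the columns $\partial_{y^2_{[k]}}F_x$, $l\le k<h$, are linearly independent.
\end{lem}

\begin{proof}
Let $\xi=\sum_{l\le k<h}c_k\,\partial_{y^2_{[k]}}$ be a tangent vector with $\xi(x)=0$. We must show that all $c_k$ vanish.

In the coordinates \eqref{eq:coord}, $\xi$ has no $x$-component. Hence $\xi=\xi_-+\xi_+$, where $\xi_-$ collects the components along the shifts of $\zeta$, and $\xi_+$ those along $u$ and its shifts. By \eqref{eq:pastfuture},
\begin{equation}\label{eq:split}
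\begin{aligned}
\xi_+(w_{[k]})&=0\quad\text{for }k<0,\\
\xi_-(w_{[k]})&=0\quad\text{for }k\ge0.
\end{aligned}
\end{equation}
Each $y^1_{[k]}=\varphi^1(w_{[k]})$ is therefore annihilated by one of the two summands. It is also annihilated by their sum, and hence by both.

Suppose that $\xi_+(y^2_{[k]})\ne0$ for some $k<h$. By \eqref{eq:split} this requires $k\ge-Q_2$, so we can take the smallest such $k$. In the identity $w_{[k-h]}=\delta^{k-h}F$, every argument on the right except $y^2_{[k]}$ is then annihilated by $\xi_+$. Thus
\[
\xi_+(w_{[k-h]})=\delta^{k-h}\big(\partial_{y^2_{[h]}}F\big)\;\xi_+(y^2_{[k]})\neq0,
\]
which contradicts \eqref{eq:split}. Likewise, if $\xi_-(y^2_{[k]})\neq0$ for some $k\ge l$, then $k<Q_1$, and the largest such $k$ gives
\[
\xi_-(w_{[k-l]})=\delta^{k-l}\big(\partial_{y^2_{[l]}}F\big)\;\xi_-(y^2_{[k]})\neq0,
\]
again contradicting \eqref{eq:split}. Therefore $c_k=\xi_-(y^2_{[k]})+\xi_+(y^2_{[k]})=0$ for $l\le k<h$.
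\end{proof}

\section{LINEARIZATION BY SHIFT-CHAINS}\label{sec:lin}

\subsection{Two-Input Flat Systems}

For $(x,u)$-flat outputs, the following theorem is the main result of \cite{SKS}, with its genericity assumptions spelled out.

\begin{thm}\label{thm:main}
Let \eqref{eq:sys} have a flat output with $y^1=\varphi^1(x,u)$, and assume (G). Then there exist integers $d_1,d_2\ge0$ with
\[
d_1+d_2=d=\#R-n,
\]
a function $\bar g^1(x,u)$, and transformations $\bar u=\Phi_u(x,u)$ and $\bar\zeta_{[-1]}=\Phi_\zeta(x,\zeta_{[-1]})$ with $\bar\zeta^1_{[-1]}=\delta^{-1}\bar g^1$, such that the following holds at generic points. The two transformations have smooth local inverses $\hat\Phi_u$ and $\hat\Phi_\zeta$, and the extended system
\begin{equation}\label{eq:ext}
\begin{aligned}
\bar\zeta^{1,+}_{[-d_1,-1]}&=\big(\bar\zeta^1_{[-d_1+1,-1]},\ \bar g^1(x,\hat\Phi_u(x,\bar u))\big)\\
x^+&=f(x,\hat\Phi_u(x,\bar u))\\
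\bar u^{1,+}_{[0,d_2-1]}&=\bar u^1_{[1,d_2]}
\end{aligned}
\end{equation}
with state $z=(\bar\zeta^1_{[-d_1,-1]},x,\bar u^1_{[0,d_2-1]})$ and input $v=(\bar u^1_{[d_2]},\bar u^2)$ is static feedback linearizable. A chain of length zero is omitted.

If the two transformations, given in \eqref{eq:choice}, are regular at the equilibrium, then the conclusion holds on a whole neighborhood of the equilibrium.
\end{thm}

\begin{proof}
\emph{The extension.} By \eqref{eq:param}, a shift $y^1_{[k]}$ can be a function of $(x,u)$ only if $-r_{1,1}\le k\le r_{2,1}$. Let $a\le0\le b$ be the ends of the maximal run $y^1_{[a]},\dots,y^1_{[b]}$ of such functions that contains $y^1$. Their backward-shifts $y^1_{[a-1]},\dots,y^1_{[b-1]}$ are functions of $(\zeta_{[-1]},x)$. Hence $y^1_{[a,b-1]}$ depends on $x$ alone. By maximality, neither $y^1_{[a-1]}$ nor $y^1_{[b]}$ depends on $x$ alone. So, after renumbering the components of $\zeta$ and of $u$,
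\begin{equation}\label{eq:regular}
\partial_{\zeta^1_{[-1]}}y^1_{[a-1]}\ne0,\qquad \partial_{u^1}y^1_{[b]}\neq0
\end{equation}
at generic points. There, the transformations
\begin{equation}\label{eq:choice}
\bar\zeta_{[-1]}=(y^1_{[a-1]},\zeta^2_{[-1]}),\qquad \bar u=(y^1_{[b]},u^2)
\end{equation}
are locally invertible. Put $\bar g^1=y^1_{[a]}$, $d_1=r_{1,1}+a$ and $d_2=r_{2,1}-b$. Then \eqref{eq:ext} is satisfied identically by
\begin{align*}
z&=(y^1_{[-r_{1,1},a-1]},\,x,\,y^1_{[b,r_{2,1}-1]})=:F_z(y_{[-R_1,R_2-1]}),\\
v&=(y^1_{[r_{2,1}]},\,u^2)=:F_v(y_{[-R_1,R_2]}).
\end{align*}

\emph{The Jacobian of $(F_z,F_v)$ has independent rows.} We check this in the coordinates \eqref{eq:coord}. Start with $x$ and $u^2$, and append $y^1_{[b]},y^1_{[b+1]},\dots$ and then $y^1_{[a-1]},y^1_{[a-2]},\dots$ one at a time. By \eqref{eq:pastfuture} and the shifts of \eqref{eq:regular}, each appended function has a nonzero derivative with respect to a coordinate that has not occurred before. This coordinate is $u^1_{[i]}$ for $y^1_{[b+i]}$, and $\zeta^1_{[-i]}$ for $y^1_{[a-i]}$.

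\emph{The Jacobian of $F_z$ has independent columns.} Every shift of $y^1$ among the arguments of $F_z$ is a component of $z$ or a function of $x$. A vector in the kernel therefore has only $y^2$-components. It annihilates $x$, so it is zero by Lemma~\ref{lem:columns}.

\emph{Conclusion.} The Jacobian of $F_z$ is thus square, which means $n+d_1+d_2=\#R$. The Jacobian of $(F_z,F_v)$ has two more rows and two more columns, so it is square too. Since the rows are independent, both maps are local diffeomorphisms. They form a state and input transformation that takes \eqref{eq:ext} to the Brunovsk\'y normal form
\[
y^+_{[-R_1,R_2-1]}=y_{[-R_1+1,R_2]}
\]
with input $y_{[R_2]}$.

Finally, if \eqref{eq:regular} holds at the equilibrium, then so do all its shifts. The rows of the two square Jacobians are then independent there as well, which proves the last assertion.
\end{proof}

In the notation of \cite{SKS}, $b=\rho_1$ and $a=1-\gamma_1$, so $d_1$ and $d_2$ are the chain lengths given there.

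\subsection{Forward-Flat and Backward-Flat Systems}

The results of \cite[Secs.~IV-A and IV-B]{SKS} are special cases.

\begin{cor}
Let $y$ be an $(x,u)$-flat output of \eqref{eq:sys}, and assume (G). At generic points, \eqref{eq:sys} becomes static feedback linearizable
\begin{enumerate}
\item[(i)] by $\#R_2-n$ prolongations of one transformed input, if $y$ is forward-flat;
\item[(ii)] by $\#R_1-n$ prelongations of one function of $(x,u)$, with the original input, if $y$ is backward-flat.
\end{enumerate}
\end{cor}

\begin{proof}
We have $0\le d_1\le r_{1,1}$ and $0\le d_2\le r_{2,1}$. Hence $d_1=0$ in case (i) and $d_2=0$ in case (ii). If $d_2=0$, returning from $\bar u$ to $u$ is a static input transformation of \eqref{eq:ext}.
\end{proof}

\subsection{Singular Points}

The proof is now complete. We close by explaining why it is stated at generic points and under (G).

\begin{example}\label{ex:singular}
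Let $x=(p,q,s)$ with $p,q,s,u\in\mathbb{R}^2$, and consider
\[
p^+=q,\qquad q^+=s+\det(q,u)\,p,\qquad s^+=u
\]
near the origin. Here $\Rank(\partial_uf)=2$, and we may take $\zeta=p$. For $y=p$ we find $y_{[1]}=q$ and $y_{[3]}=u+\det(q^+,u^+)\,q$. Hence
\[
s=y_{[2]}-\det(y_{[1]},y_{[3]})\,y,\qquad u=\delta s.
\]
So $y$ is a flat output with a polynomial parameterization, $R_1=0$, $R_2=(4,4)$ and $d=2$. We have $a=0$ and $b=2$. By Theorem~\ref{thm:main}, two prolongations of $\bar u^1=s^1+\det(q,u)\,p^1$ make the system static feedback linearizable at generic points.

At the origin no extension \eqref{eq:ext} achieves this, for any $d_1,d_2$, any smooth $\bar g^1$ and any input transformation that is regular there. Suppose that one does, and write it as $z^+=\tilde f(z,v)$. Then the column space of $\partial_v\tilde f$ depends on $z^+$ only, since this is true of the Brunovsk\'y form and is preserved by state and input transformations. Put $e=\partial_{\bar u^2}\hat\Phi_u$, which is nowhere zero. The $x$-part of the column $\partial_{\bar u^2}\tilde f$ is
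\[
(0,\ \det(q,e)\,p,\ e),
\]
and the $x$-part of every vector of the column space has this form with some $e'\in\mathbb{R}^2$ in place of $e$.

Assume that $\det(q,e)\ne0$ at some point near the origin. The fiber of $f$ through this point is parameterized by $p$, and $q$ is constant on it. The continuous scalar function $\bar g^1$ is not injective on any open piece of this two-dimensional fiber. So there are two points, arbitrarily close to the given one, with the same $z^+$ and different values $p\neq p'$. Equality of their column spaces gives $\det(q,e)\,p=\det(q,e)\,p'$, with $e$ taken at the first point. This is a contradiction.

Thus $\det(q,e)$ vanishes identically near the origin. Differentiating with respect to $q$ at the origin gives $e=0$ there, which is impossible.
\end{example}

\begin{rem}\label{rem:smooth}
For smooth data, the formula $d_1+d_2=d$ for the chain lengths of \cite{SKS} can fail without (G). Let $\alpha(t)$ be smooth, zero for $t\le0$ and positive for $t>0$. For the system $x^+=u$ with $n=2$, put
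\[
c=\alpha(x^1)\,\alpha(-u^1),\qquad y=(x^1,\ x^2+c\,u^2).
\]
Then $c=\alpha(y^1)\alpha(-y^1_{[1]})$ and $c\cdot\delta c=0$, which gives $x^2=y^2-c\,y^2_{[1]}$. So $y$ is an $(x,u)$-flat output with $R_1=0$, $R_2=(2,2)$ and $d=2$. However, $a=0$ and $b=1$, so that $d_1+d_2=1$.
\end{rem}

\end{document}
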